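# Concentration of Sparse Optimal Controls for Elliptic Equations with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse elliptic optimal control with a known diffusion coefficient, a bounded target gives a bounded optimal state. Point actuators are therefore never optimal in dimension $d=2,3$, however rough the coefficient is. We show that this fails for random coefficients, and we characterize the optimal controls that can occur. Consider a measure whose positive and negative parts have disjoint compact supports, and let $0<t<1$. In the plane, every such measure is optimal for some bounded target and some $t$-Hölder random coefficient. In three dimensions, this holds if and only if its mass in balls of radius $r$ is $O(r^t)$. For Lipschitz random coefficients the deterministic picture survives. We also prove that extreme concentration is generic for problems with at least $d+1$ scenarios, and give an explicit problem with a constant target whose solution is a single Dirac mass.

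## 1. Introduction

Our subject is the sparse control problem

$$
\min_{u\in U_{ad}}\ \mathbb E\Big[\tfrac12\|S_au-y_d\|_{L^2(D)}^2\Big]+\frac\alpha2\|u\|_{L^2(D)}^2+\beta\|u\|_{L^1(D)}, \tag{1.1}
$$

where $y=S_au$ solves $-\operatorname{div}(a\nabla y)=u$ in $D$ with $y=0$ on $\partial D$. The domain $D\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and smooth. The coefficient is a jointly measurable random field with $0<a_{\min}\le a\le a_{\max}$. We take $y_d\in L^\infty(D)$, $\alpha\ge0$, $\beta>0$, and $U_{ad}=\{u_{\min}\le u\le u_{\max}\}$ with $u_{\min}<0<u_{\max}$.

### 1.1. Motivation

Problem (1.1) is the model problem for the stochastic ADMM of Deng, Song, Wang and Yang [5]. They impose no spatial regularity on $a$, allow $\alpha=0$, and tabulate the fraction of $D$ on which the computed control is nonzero. If the support is meant to tell us where to place actuators, its shape matters as much as its volume.

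The parameter $\alpha$ and the control bounds thicken the support. Once they are removed, the solutions converge to that of

$$
\min_{u\in\mathcal M(D)}\ \mathbb E\Big[\tfrac12\|S_au-y_d\|_{L^2(D)}^2\Big]+\beta\|u\|_{\mathcal M(D)}, \tag{1.2}
$$

where $\mathcal M(D)$ is the space of finite signed measures (Lemma 2.2). One might expect that hedging against many coefficients spreads the control out. We ask whether the opposite can happen: *can uncertainty make the optimal control more concentrated than any known coefficient allows, and by how much?*

### 1.2. Analytical framework

For a control $u$, define the state, the adjoint and the mean adjoint by

$$
y_a=S_au,\qquad p_a=S_a(y_d-y_a),\qquad q=\mathbb E[p_a].
$$

The solution of (1.2) lives where $|q|$ is maximal. Dividing the adjoint equation by $a$ and averaging gives, formally,

$$
-\Delta q=\mathbb E\big[(y_d-y_a)/a\big]+\mathbb E\big[\nabla\log a\cdot\nabla p_a\big]. \tag{1.3}
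$$

At a maximum of $q$ the mean of $\nabla p_a$ vanishes, so the last term is a covariance. It is zero for a known coefficient and bounded for Lipschitz coefficients. In both cases $-\Delta q\ge0$ bounds the state. For $t$-Hölder coefficients, the covariance can have size $r^{t-1}$ at scale $r$. We prove that it can balance every singularity of the state up to this size, and no larger one.

### 1.3. Related works

The $L^1$ cost was proposed for actuator placement by Stadler [16]. The deterministic form of (1.2) was studied in [3, 4]. The closest result to ours is due to Pieper and Vexler [14]. For the Laplacian and a bounded target, they showed that the optimal state is bounded and the optimal control lies in $H^{-1}(D)$, which excludes Dirac masses. Ponce and Wilmet [15, Theorem 3], extending earlier work of Casas and Kunisch, proved $\|y\|_\infty\le\|y_d\|_\infty$ for semilinear equations with any continuous nondecreasing nonlinearity vanishing at zero. These results concern a single operator.

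Under uncertainty, Li and Stadler [10] showed that the problem of finding a deterministic control reduces to a deterministic problem when the random input enters the equation linearly. Milz [12] and Milz and Walter [13] derived sampling error estimates for sparse problems with $C^1$ random coefficients and fixed control bounds. We know of no earlier study of the singularities of solutions to (1.2) with a random operator.

We borrow two ideas. Examining the adjoint at its extrema comes from the deterministic theory [14]. Using Runge approximation to obtain linearly independent gradients is a standard device in hybrid inverse problems [1].

### 1.4. Our goals

The first goal is to determine all possible solutions of (1.2). Call $\mu\in\mathcal M(D)$ *separated* if $\mu^+$ and $\mu^-$ have disjoint compact supports in $D$. We show that $\mu$ is optimal for some $\beta$, some bounded target and some coefficient of a given class if and only if it is separated and meets the condition below.

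| Coefficient | $d=2$ | $d=3$ |
|---|---|---|
| deterministic, measurable | $\lvert\mu\rvert$ has bounded potential | $\lvert\mu\rvert$ has bounded potential |
| random, Lipschitz | $\lvert\mu\rvert$ has bounded potential | $\lvert\mu\rvert$ has bounded potential |
| random, $t$-Hölder, $0<t<1$ | no condition | $\lvert\mu\rvert(B_r(x))\le Cr^t$ |

The necessity proof also gives an estimate for (1.1) that is uniform in $\alpha$ and in the control bounds.

The second goal is to show that the new singularities are typical. For generic data with finitely many scenarios, the entire optimal control lives on a set of zero capacity. No deterministic problem with a bounded target puts any mass on such a set.

### 1.5. Organization

Section 2 proves the concentration bounds and their converse. Section 3 treats generic sample average problems and an explicit example. Section 4 concludes.

## 2. Concentration analysis

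### 2.1. Preliminaries

We write $\|\cdot\|_s$ for the $L^s(D)$ norm. Hölder norms are taken on $\overline D$, and $S_1=(-\Delta)^{-1}$. Put $R=4\operatorname{diam}D$, and let $\Gamma(r)=\log(R/r)$ if $d=2$ and $\Gamma(r)=1/r$ if $d=3$. Then $\Gamma(r)\le2\Gamma(2r)$ for $r\le\operatorname{diam}D$. For a measure $\nu$, set

$$
U_r\nu(x)=\int\Gamma(\max\{|x-z|,r\})\,d|\nu|(z),\qquad 
[\nu]_\tau=\sup_{x,\,r>0}r^{-\tau}|\nu|(B_r(x)).
$$

Thus $U_0\nu$ is the potential of $|\nu|$.

**Assumption 2.1.** For some $0<t\le1$ and $L<\infty$, we have $\|a\|_{C^{0,t}}\le L$ almost surely.

We use the following classical facts.

**(E1)** Let $a_{\min}\le a\le a_{\max}$ be measurable; all constants here are uniform in $a$. For $s>d/2$, the operator $S_a:L^s\to C^{0,\sigma}$ is bounded for some $\sigma>0$, and solutions obey interior Hölder estimates [7, Chapter 8]. By duality, $S_a$ acts on measures. Its symmetric kernel satisfies $0\le G_a(x,z)\le C\Gamma(|x-z|)$, and $G_a\ge c\Gamma$ on each compact subset of $D$ [11]. By the Arzelà–Ascoli theorem, $\nu_j\overset*\rightharpoonup0$ implies $\sup_a\|S_a\nu_j\|_s\to0$, for $s<\infty$ if $d=2$ and for $s<3$ if $d=3$.

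**(E2)** For $a$ in a bounded subset of $C^{0,t}$, $0<t<1$,

$$
\|S_a\operatorname{div}F\|_{C^{1,t}}\le C\|F\|_{C^{0,t}},\qquad |\nabla_xG_a(x,z)|\le C|x-z|^{1-d};
$$

see [7, Section 8.11] and [6, 8]. For Lipschitz $a$ and $2\le s<\infty$, the operator $S_a:L^s\to W^{2,s}\cap H_0^1$ is an isomorphism [7, Theorem 9.15].

For two coefficients as in (E2), the identity $(G_{a'}-G_a)(x,z)=\int(a-a')\nabla G_{a'}(\cdot,x)\cdot\nabla G_a(\cdot,z)$ gives

$$
|(S_{a'}-S_a)\nu|\le C\|a'-a\|_\infty\,U_0\nu. \tag{2.1}
$$

**Lemma 2.2.** *Problem (1.2) has a unique solution $u^*$. A measure $u$ is this solution if and only if its mean adjoint satisfies*

$$
|q|\le\beta\ \text{ in }D,\qquad q=\pm\beta\ \text{ on }\operatorname{supp}u^\pm. \tag{2.2}
$$

*Let $u_k$ solve either (1.2) with uniformly convergent coefficients and targets, or (1.1) with $\alpha\to0$, $u_{\min}\to-\infty$ and $u_{\max}\to\infty$. Then $u_k\overset*\rightharpoonup u^*$, $|u_k|\overset*\rightharpoonup|u^*|$ and $\|u_k\|_{\mathcal M}\to\|u^*\|_{\mathcal M}$.*

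*Proof.* The tracking term is weak-$*$ sequentially continuous by (E1), and strictly convex because $S_a$ is injective. This gives existence and uniqueness. Condition (2.2) says that $q\in\beta\,\partial\|\cdot\|_{\mathcal M}(u)$. In both problems, comparison with zero bounds the mass of the solution by $\|y_d\|_2^2/(2\beta)$.

If $a_k\to a$ uniformly, then $S_{a_k}\to S_a$ in $\mathcal L(L^2)$. The uniform Hölder bound upgrades this to $\mathcal L(L^2,C(\overline D))$, hence by duality to $\mathcal L(\mathcal M,L^2)$. For (1.1), note that every measure is a weak-$*$ limit of bounded functions of no larger mass.

In both cases the upper limit of the optimal values is therefore at most the minimum in (1.2). By lower semicontinuity, every cluster point of $u_k$ is $u^*$ and the masses converge. Any cluster point of $|u_k|$ dominates $|u^*|$ and has no larger mass, so it equals $|u^*|$. ∎

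The next lemma is a rigorous form of (1.3) on one ball. Let $M_rq(x)$ be the mean of $q$ over $\partial B_r(x)$.

**Lemma 2.3.** *Let Assumption 2.1 hold, and let $u$ solve (1.1) or (1.2). There are $r_0,c,C>0$, independent of $\alpha,u_{\min},u_{\max}$, such that $\operatorname{supp}u^+$, $\operatorname{supp}u^-$ and $\partial D$ are at mutual distance at least $2r_0$, and*

$$
q(x)-M_rq(x)+cr^2U_ru^+(x)\le Cr^2+Cr^t\,\mathbb E\int_{B_r(x)}\frac{|\nabla p_a(w)|}{|x-w|^{d-1}}\,dw \tag{2.3}
$$

*for all $x\in\operatorname{supp}u^+$ and $r\le r_0$.*

*Proof.* For (1.1), the optimality condition is

$$
q(x)\in\alpha u(x)+\beta\,\partial|\cdot|(u(x))+N_{[u_{\min},u_{\max}]}(u(x))\quad\text{a.e.}, \tag{2.4}
$$

where the last term is the normal cone. So in both problems $\pm q\ge\beta$ on $\operatorname{supp}u^\pm$. By the mass bound and (E1), $q$ is uniformly Hölder and vanishes on $\partial D$. This gives $r_0$.

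Let $g_r$ be the Green function of $-\Delta$ in $B_r(x)$ with pole $x$. By (E1) and (E2), $p_a\in W^{1,s}$ for all $s<\infty$. Hence $p_a(x)-M_rp_a(x)=\int\nabla g_r\cdot\nabla p_a$, and $g_r$ is an admissible test function in the adjoint equation. It follows that

$$
a(x)\big(p_a(x)-M_rp_a(x)\big)=\int g_r(y_d-y_a)+\int(a(x)-a)\nabla g_r\cdot\nabla p_a .
$$

Here $\int g_r=r^2/(2d)$ and $|\nabla g_r(w)|\le C|x-w|^{1-d}$.

On $B_r(x)$, (E1) and the separation give $y_a\ge cU_0u^+-C$. Since $|w-z|\le2\max\{|x-z|,r\}$ for $w\in B_r(x)$, we also have $U_0u^+(w)\ge\frac12U_ru^+(x)$. Divide by $a(x)$ and take expectations. ∎

### 2.2. Necessary conditions

**Theorem 2.4.** *Let Assumption 2.1 hold and let $0<r\le r_0$.*

*(a) The solution of (1.2) is separated and satisfies $\sup_DU_ru^*\le Cr^{t-1}$. If $t=1$, then $U_0u^*$ and the optimal states are uniformly bounded.*

*(b) The solution of (1.1) satisfies $\int U_ru\,d|u|\le Cr^{t-1}$, with $C$ independent of $\alpha,u_{\min},u_{\max}$.*

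*Proof.* For (1.2), we have $q-M_rq\ge0$ on $\operatorname{supp}u^+$ by (2.2). For (1.1), extend $u$ and $q$ by zero. The relation (2.4) is monotone and contains $(0,0)$. With $d\theta$ the uniform probability on the unit sphere, it follows that

$$
\int(q-M_rq)u^+=\frac12\iint\big(q(x)-q(x+r\theta)\big)\big(u^+(x)-u^+(x+r\theta)\big)\,dx\,d\theta\ge0 .
$$

In both problems, then, the term $q-M_rq$ may be dropped after integrating (2.3) against $u^+$.

We claim that $\|\nabla p_a\|_\infty\le C$. For $d=2$ this follows from (E2), since $y_a$ is bounded in $L^4$. For $d=3$, (E1) and (E2) give

$$
|\nabla p_a(w)|\le C+C\int\log\frac R{|w-z|}\,d|u|(z). \tag{2.5}
$$

So the right side of (2.3) is at most $Cr^{1+t}\log(R/r)$. Integrating (2.3) against $u^+$ yields, for every ball $B$ of radius $r/2$,

$$
u^+(B)^2\le r\int U_ru^+\,du^+\le Cr^t\log(R/r).
$$

The same holds for $u^-$, by changing the sign of $y_d$. This decay bounds the integral in (2.5) and proves the claim.

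The right side of (2.3) is now at most $Cr^{1+t}$. Integration gives (b), because the cross terms between $u^+$ and $u^-$ are bounded by separation.

For (1.2) we obtain $U_ru^+\le Cr^{t-1}$ at every point of $\operatorname{supp}u^+$. For any $x\in D$, a nearest point $x'$ of this support satisfies $|x'-z|\le2|x-z|$ for all $z$ in it. Hence $U_ru^+(x)\le2U_ru^+(x')$. The same argument applies to $u^-$. For $t=1$, let $r\to0$. ∎

**Remark 2.5.** A deterministic coefficient needs no regularity. Near $x\in\operatorname{supp}(u^*)^+$, the state is lower semicontinuous. If $y(x)>\|y_d\|_\infty$, then $-\operatorname{div}(a\nabla q)<0$ near the maximum point $x$, contrary to the strong maximum principle. By (E1) and the nearest-point argument, $U_0u^*$ is bounded. This is the result of [14] for measurable $a$.

### 2.3. Sufficient conditions

Fix $n\ge d+1$ and probabilities $\pi_1,\dots,\pi_n>0$, and let the coefficient equal $a_i$ with probability $\pi_i$. A *configuration* is a triple $(\mathbf a,y_d,\mu)$ such that

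- each $a_i$ is Lipschitz, with $a_{\min}<a_i<a_{\max}$ on $\overline D$;
- $y_d$ and $U_0\mu$ are bounded.

The states $y_i=S_{a_i}\mu$ are then bounded, the adjoints $p_i$ lie in $C^{1,\sigma}$ for all $\sigma<1$, and (1.3) holds. The configuration is *spanning at $x$* if $\det(\nabla p_1,\dots,\nabla p_d)(x)\ne0$.

Define

$$
\Lambda f=-\Delta\sum_i\pi_iS_{a_i}f=\sum_i\pi_i\big(f/a_i+\nabla\log a_i\cdot\nabla S_{a_i}f\big).
$$

On both $L^4$ and $L^\infty$, this is an invertible multiplication operator plus a compact operator. It is injective because each $S_{a_i}$ is positive definite, so it is an isomorphism. We may therefore prescribe the mean adjoint instead of the target. Any $q\in H_0^1$ with $\Delta q\in L^\infty$ is obtained from the bounded target

$$
y_d=-\Lambda^{-1}\Delta\Big(q+\sum_i\pi_iS_{a_i}y_i\Big). \tag{2.6}
$$

Suppose that $\mathbf a,q,\mu$ depend affinely on a real parameter. Since $\mu$ has finite energy, $y_i$ is analytic in the parameter with values in $H_0^1\subset L^4$. By (E2) and (2.6), $y_d$ is analytic in $L^4$, and $p_i$ is analytic in $W^{2,4}\subset C^1(\overline D)$.

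**Lemma 2.6.** *Let $K^\pm\subset D$ be disjoint compact sets and let $\beta>0$. There is a configuration with $\mu=0$ that is spanning on $K=K^+\cup K^-$, and whose mean adjoint $\hat q$ satisfies $|\hat q|\le\beta$ and $\hat q=\pm\beta$ near $K^\pm$.*

*Proof.* Let $W\subset D$ be a thin open collar of $\partial D$ at positive distance from $K$. Let $O\Subset W$ consist of one ball in each component of $W$. Choose $\hat q\in C_c^\infty(D)$ with the stated properties and with $\hat q=cx_1$ on $O$, where $c>0$ is small.

We claim that each constant vector $e$ is a uniform limit on $K$ of fields $\nabla S_1\partial_1b$ with $b\in C_c^\infty(O)$. Suppose that a vector measure $m$ on $K$ annihilates these fields, and put

$$
\varphi(z)=\int\nabla_xG_1(x,z)\cdot dm(x).
$$

Then $\varphi$ is harmonic in $W$ and vanishes on $\partial D$. Moreover $\partial_1\varphi=0$ in $O$, hence in $W$. Each component of $\partial D$ has a point where the normal is parallel to the first axis. Near that point $\varphi=0$, so $\varphi=0$ throughout $W$. Taking $\chi\in C_c^\infty(D)$ equal to $1$ near $D\setminus W$, we get

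$$
\int e\cdot dm=-\int\varphi\,\Delta\big(\chi(z)\,e\cdot z\big)\,dz=0 .
$$

The Hahn–Banach theorem proves the claim.

Choose $b_1,\dots,b_d\in C_c^\infty(O)$ so that the fields $\nabla S_1\partial_1b_i$ are linearly independent at every point of $K$. Choose the remaining $b_i\in C_c^\infty(O)$ so that $\sum_i\pi_ib_i=0$. Set $a_i=\bar a(1+\varepsilon b_i)$ with a constant $\bar a\in(a_{\min},a_{\max})$, and prescribe $\hat q$ by (2.6).

At $\varepsilon=0$ we have $p_i=\hat q$, and the derivatives in $\varepsilon$ satisfy

$$
\dot p_i=S_{\bar a}\dot y_d+S_1\operatorname{div}(b_i\nabla\hat q).
$$

Averaging over $i$ gives $\dot y_d=0$. Hence $\nabla p_i=\varepsilon c\nabla S_1\partial_1b_i+O(\varepsilon^2)$ on $K$, and any small $\varepsilon>0$ works. ∎

The main step is the following. Where the gradients span, a singular change in the control can be absorbed by a small Hölder change in the coefficients.

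**Lemma 2.7.** *Let $0<t<1$, let $V\Subset D$ be open and let $K\subset V$ be compact. Let $(\mathbf a,y_d,\mu)$ be a configuration that is spanning on $\overline V$, with mean adjoint $q$. Let measures $\nu_j$ and functions $\psi_j$ be supported in $K$, with $\nu_j\overset*\rightharpoonup0$ and $\|\psi_j\|_{C^{1,t}}\to0$. If $d=3$, assume also that $[\nu_j]_t\to0$, or that $\sup_j[\nu_j]_\tau<\infty$ for some $\tau\in(t,1)$.*

*Then there are $\mathbf a^j\to\mathbf a$ in $C^{0,t}$ and $y_d^j\to y_d$ in $L^\infty$ such that, for large $j$, the mean adjoint of $\mu+\nu_j$ for these data is exactly $q+\psi_j$.*

*Proof.* **Step 1: the perturbation is small.** For a function $h$ on $D$, extended by zero, let $Nh$ be its Newtonian potential, so that $\Delta Nh=h$. Put

$$
\|h\|_*=\sup_{x,\,r>0}r^{1-d-t}\int_{B_r(x)}|h|.
$$

Summing over dyadic annuli gives Morrey's estimate $\|\nabla Nh\|_{C^{0,t}}\le C\|h\|_*$. By (E2), for $a'$ bounded in $C^{0,t}$,

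$$
\|S_{a'}h\|_{C^{1,t}}\le C\|h\|_*. \tag{2.7}
$$

Fix $\chi\in C_c^\infty(V)$ equal to $1$ near $K$. We claim that

$$
\delta_j:=\|\psi_j\|_{C^{1,t}}+\sup_{a_{\min}\le a'\le a_{\max}}\big(\|S_{a'}\nu_j\|_*+\|(1-\chi)S_{a'}\nu_j\|_\infty\big)\to0 .
$$

For the last term, the functions $G_{a'}(x,\cdot)$ with $\chi(x)\ne1$ form a precompact subset of $C(K)$ by (E1). If $d=2$, the middle term tends to zero by (E1), because $\|h\|_*\le C\|h\|_{2/(1-t)}$. If $d=3$, then for $0<\tau<1$,

$$
\int_{B_r(x)}|S_{a'}\nu_j|\le C\int\min\Big\{r^2,\frac{r^3}{|x-z|}\Big\}\,d|\nu_j|(z)\le C[\nu_j]_\tau r^{2+\tau}.
$$

Under the first hypothesis, take $\tau=t$. Under the second, use this bound for small $r$ and $\sup_{a'}\|S_{a'}\nu_j\|_1\to0$ for the remaining $r$.

**Step 2: the equations.** Near $\overline V$, define the $C^{0,t}$ vector fields

$$
\zeta_i=\Big(\sum_k\pi_k\nabla p_k\otimes\nabla p_k\Big)^{-1}\nabla p_i .
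$$

Our unknowns are a vector field $F\in C^{0,t}$ vanishing outside $V$ and a function $f\in L^\infty$. Put $b_i=F\cdot\zeta_i$, so that $\sum_i\pi_ib_i\nabla p_i=F$. Define

$$
a_i'=a_i(1+b_i),\qquad y_i'=S_{a_i'}(\mu+\nu_j),\qquad p_i'=S_{a_i'}(y_d+f-y_i'),
$$

and let $q'=\sum_i\pi_ip_i'$ and $P_i=p_i'-p_i-S_{a_i}f$. Further set

$$
e_0=\sum_i\frac{\pi_i}{a_i}(S_{a_i'}-S_{a_i})\mu,\qquad 
e_1=\sum_i\frac{\pi_i}{a_i}S_{a_i'}\nu_j,\qquad 
e_2=(1-\chi)e_1-\nabla\chi\cdot\nabla Ne_1 .
$$

Then $e_1=\operatorname{div}(\chi\nabla Ne_1)+e_2$.

Since $a_i$ is Lipschitz, we may divide the equation for $p_i'$ by it:

$$
-\Delta p_i'=\operatorname{div}(b_i\nabla p_i')+\frac{y_d+f-y_i'}{a_i}+(1+b_i)\nabla\log a_i\cdot\nabla p_i'.
$$

Averaging and subtracting (1.3), we find

$$
\begin{aligned}
-\Delta(q'-q)={}&\operatorname{div}\Big(F+\sum_i\pi_ib_i\nabla(p_i'-p_i)-\chi\nabla Ne_1\Big)\\
&+\Lambda f+\sum_i\pi_i\nabla\log a_i\cdot(b_i\nabla p_i'+\nabla P_i)-e_0-e_2 .
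\end{aligned}
$$

Consequently $q'=q+\psi_j$ whenever $(F,f)$ is a fixed point of the map

$$
\begin{aligned}
\tilde F&=\chi\nabla Ne_1-\nabla\psi_j-\sum_i\pi_ib_i\nabla(p_i'-p_i),\\
\tilde f&=\Lambda^{-1}\Big(e_0+e_2-\sum_i\pi_i\nabla\log a_i\cdot(b_i\nabla p_i'+\nabla P_i)\Big).
\end{aligned}
$$

Note that $\tilde F$ again vanishes outside $V$.

**Step 3: the fixed point.** Let $X$ be the set of pairs as above with $\|F\|_{C^{0,t}}\le\rho$ and $\|f\|_\infty\le M\rho\le1$. Take $\rho$ small enough that $a_{\min}<a_i'<a_{\max}$, and assume $\delta_j\le\rho$.

By (2.1) and the boundedness of $U_0\mu$, we have $\|e_0\|_\infty+\|y_i'-y_i\|_*\le C\rho$. By Step 1, $\|\nabla Ne_1\|_{C^{0,t}}+\|e_2\|_\infty\le C\delta_j$. Moreover,

$$
-\operatorname{div}(a_i'\nabla P_i)=y_i-y_i'+\operatorname{div}\big(a_ib_i\nabla(p_i+S_{a_i}f)\big),
$$

so $\|P_i\|_{C^{1,t}}\le C\rho$ by (E2) and (2.7). Hence

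$$
\|\tilde F\|_{C^{0,t}}\le C_1\delta_j+C_1(1+M)\rho^2,\qquad \|\tilde f\|_\infty\le C_1\rho,
$$

with $C_1$ independent of $M,\rho,j$. Take $M=C_1$. For every sufficiently small $\rho$, the map sends $X$ into itself once $j$ is large.

Give $X$ the uniform topology in $F$ and the weak-$*$ topology in $f$. It is then convex, compact and metrizable. Along a convergent sequence in $X$, the functions $y_i',e_0,e_1$ converge in $L^2$ by (2.1). The functions $p_i'$, $P_i$ and $Ne_1$ converge in $L^2$ and are bounded in $C^{1,t}$, so they converge in $C^1$. Thus $\tilde F$ converges uniformly. The argument of $\Lambda^{-1}$ converges in $L^2$ and is bounded in $L^\infty$, so $\tilde f$ converges in $L^4$.

The map is therefore continuous, and the Schauder–Tychonoff theorem gives a fixed point. Finally, let $\rho=\rho_j\to0$ sufficiently slowly. ∎

**Theorem 2.8.** *Let $0<t\le1$ and $\mu\in\mathcal M(D)$. The following are equivalent.*

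*(i) The measure $\mu$ solves (1.2) for some $\beta>0$, some bounded target and some coefficient satisfying Assumption 2.1 with exponent $t$.*

*(ii) The measure $\mu$ is separated and $\sup_DU_r\mu=O(r^{t-1})$ as $r\to0$.*

*In (i), one scenario suffices if $t=1$, and $d+1$ scenarios suffice if $t<1$. For $t<1$, the growth condition in (ii) is automatic if $d=2$, and is equivalent to $[\mu]_t<\infty$ if $d=3$.*

*Proof.* For $d=2$ we have $U_r\mu\le\Gamma(r)\|\mu\|_{\mathcal M}$. For $d=3$ we have $|\mu|(B_r(x))\le rU_r\mu(x)$, and summation over dyadic annuli gives $U_r\mu\le C[\mu]_tr^{t-1}$ when $t<1$. This proves the last statement. Theorem 2.4 shows that (i) implies (ii).

Assume (ii), and apply Lemma 2.6 with $K^\pm=\operatorname{supp}\mu^\pm$ and $\beta=1$. If $t=1$, take a constant coefficient $\bar a$ and the bounded target $y_d=S_{\bar a}\mu-\bar a\Delta\hat q$. Then (2.2) holds.

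If $t<1$, the configuration of Lemma 2.6 is spanning on a neighborhood of $\operatorname{supp}\mu$. Apply Lemma 2.7 with $\nu_j=\mu/j$ and $\psi_j=0$. For large $j$ we obtain data for which $\mu/j$ has mean adjoint $\hat q$, so $\mu/j$ is optimal. Multiplying the target and $\beta$ by $j$ makes $\mu$ optimal. ∎

**Remark 2.9.** For $d=3$ and $t<1$, apply the theorem to the natural measure on a $t$-dimensional self-similar Cantor set. It satisfies $\int U_r\mu\,d\mu\ge cr^{t-1}$. By Lemma 2.2, the exponent in Theorem 2.4(b) is therefore also sharp.

## 3. Application to model problems under uncertainty

### 3.1. Sample average problems

Fix $\beta>0$, $n\ge d+1$ and the probabilities $\pi_i$. The choice $\pi_i=1/n$ gives a sample average problem. For $0\le t<1$, let $c^t$ be the closure of $C^\infty(\overline D)$ in $C^{0,t}$, with $c^0=C(\overline D)$. The data $(\mathbf a,y_d)$ range over the Baire space

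$$
\mathcal X_t=\{\mathbf a\in(c^t)^n:\ a_{\min}<a_i<a_{\max}\text{ on }\overline D\}\times L^\infty(D).
$$

The data with $u^*\ne0$ form a nonempty open subset, by Lemma 2.2.

**Theorem 3.1.** *Let $\phi$ be continuous and increasing on $[0,\infty)$ with $\phi(0)=0$. For all data in a dense $G_\delta$ subset of $\mathcal X_t$, the following holds.*

*(a) If $d=2$, then $u^*$ is concentrated on a set of zero Hausdorff $\phi$-measure.*

*(b) If $d=3$, then $u^*$ is concentrated on a set of Hausdorff dimension at most $t$, and gives no mass to sets of dimension less than $t$.*

*Proof.* Put $\phi_k=\phi$ if $d=2$ and $\phi_k(r)=r^{t+1/k}$ if $d=3$. Let $\mathcal O_k$ consist of the data for which there are finitely many open balls $B_l$, of radii $r_l<1/k$, with

$$
\sum_l\phi_k(r_l)<2^{-k},\qquad |u^*|\Big(D\setminus\bigcup_lB_l\Big)<2^{-k}.
$$

By Lemma 2.2, $\mathcal O_k$ is open. For data in $\bigcap_k\mathcal O_k$, the Borel–Cantelli lemma shows that $u^*$ is concentrated on the upper limit of these unions of balls. That set has the stated size. The last assertion of (b) is empty for $t=0$. For $t>0$ it follows from $[u^*]_t<\infty$, which holds by Theorem 2.4. It remains to prove that $\mathcal O_k$ is dense.

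**Step 1: spanning almost everywhere.** We may start from smooth coefficients and a nonzero solution $u$, with mean adjoint $q$. By Theorem 2.4, $(\mathbf a,y_d,u)$ is a configuration. Let $\hat{\mathbf a}$ and $\hat q$ be given by Lemma 2.6 for $K^\pm=\operatorname{supp}u^\pm$. For $0\le\theta\le1$, put

$$
\mathbf a^\theta=(1-\theta)\mathbf a+\theta\hat{\mathbf a},\qquad q^\theta=(1-\theta)q+\theta\hat q,\qquad \mu^\theta=(1-\theta)u,
$$

and define $y_d^\theta$ by (2.6). By (2.2), $\mu^\theta$ is optimal for these data.

For each $x\in\operatorname{supp}u$, the spanning determinant is analytic in $\theta$ and nonzero at $\theta=1$, so it has finitely many zeros. By Fubini's theorem, for almost every $\theta$ the configuration is spanning $|u|$-almost everywhere.

As $\theta\to0$, the states converge uniformly by (2.1), and the adjoints converge in $C^1$. Solving (1.3) for the target shows that $y_d^\theta\to y_d$ in $L^\infty$. After an arbitrarily small change of the data, we thus have an optimal configuration $(\mathbf a,y_d,\mu)$ that is spanning $|\mu|$-almost everywhere. We again call its mean adjoint $q$.

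**Step 2: flattening the mean adjoint.** Choose a compact set $K_0\subset\operatorname{supp}\mu$ on which the configuration is spanning, with $|\mu|(D\setminus K_0)<2^{-k}$. It is then spanning on the closure of a neighborhood $V\Subset D$ of $K_0$. Write $K_0^\pm=K_0\cap\operatorname{supp}\mu^\pm$, and fix

$$
t<t'<\tau<\min\{1,\,t+1/k\}.
$$

For small $h>0$, take smooth cutoffs $0\le\chi_h^\pm\le1$ that equal $1$ within distance $h$ of $K_0^\pm$, vanish beyond distance $2h$, and have $l$-th derivatives of size $O(h^{-l})$. Put

$$
\psi_h=\chi_h^+(\beta-q)-\chi_h^-(\beta+q).
$$

Then $|q+\psi_h|\le\beta$. Also $q+\psi_h=\pm\beta$ both on $\operatorname{supp}\mu^\pm$ and within distance $h$ of $K_0^\pm$. Since $q\in C^{1,\tau}$, with $q=\pm\beta$ and $\nabla q=0$ on $K_0^\pm$, we have $\|\psi_h\|_{C^{1,t'}}\le Ch^{\tau-t'}$.

**Step 3: concentrating the control.** If $d=2$, let $\kappa=\delta_0$. If $d=3$, let $\kappa$ be a probability measure with $[\kappa]_\tau<\infty$, supported on a Cantor set of dimension $\tau$ in the unit ball. Partition space into cubes of side $h$. For each cube $Q$ meeting $K_0$, choose $x_Q\in Q\cap K_0$, and let $\kappa_Q$ be the image of $\kappa$ under $z\mapsto x_Q+hz$. Put

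$$
\mu_h=\sum_Q\mu(Q\cap K_0)\,\kappa_Q,\qquad \nu_h=\mu_h-\mu|_{K_0}.
$$

Then $\nu_h\overset*\rightharpoonup0$, and for small $h$ no cube meets both $K_0^+$ and $K_0^-$.

If $d=3$, the boundedness of $U_0\mu$ gives $[\mu]_1<\infty$. For $r\ge h$ we have $|\mu_h|(B_r(x))\le|\mu|(B_{4r}(x))\le Cr$. For $r<h$, a ball meets boundedly many pieces, each of mass $O(h)$, so $|\mu_h|(B_r(x))\le Ch(r/h)^\tau$. Hence $\sup_h[\nu_h]_\tau<\infty$.

Apply Lemma 2.7 with exponent $t'$, along a sequence $h\to0$. Since $C^{0,t'}$ embeds continuously in $c^t$, it gives data converging to $(\mathbf a,y_d)$ in $\mathcal X_t$. By (2.2), their optimal controls are $\mu|_{D\setminus K_0}+\mu_h$. The support of $\mu_h$ is finite if $d=2$, and compact of dimension at most $\tau<t+1/k$ if $d=3$. These data therefore lie in $\mathcal O_k$. ∎

**Remark 3.2.** Take $\phi(r)=1/\log(1/r)$ for small $r$. The sets in (a) and (b) then have zero capacity [2, Section IV]. A generic nonzero optimal control thus has infinite energy, and its state is unbounded in every scenario. By Remark 2.5, it is singular with respect to the optimal control of each individual scenario.

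### 3.2. An explicit example

The experiments in [5] use the exponential of a random combination of trigonometric modes, which is smooth. One sawtooth mode already produces a point actuator. Let $D$ be the unit ball. Let $\xi\in[-1,1]$ be symmetrically distributed and not almost surely zero, for instance uniform or equal to $\pm1$. Put

$$
a(x,\xi)=\exp\Big\{\xi\sum_{j=1}^d\big(\gamma^2\operatorname{sign}x_j-\gamma x_j\big)\Big\}. \tag{3.1}
$$

**Theorem 3.3.** *For every sufficiently small $\gamma>0$ there is $\eta>0$ with the following property. Suppose that $\|y_d-1\|_\infty\le\eta$ and $\beta_0-\eta<\beta<\beta_0$, where $\beta_0=\mathbb E[S_ay_d](0)$. Then the solution of (1.2) with coefficient (3.1) is*

$$
u^*=m\,\delta_0,\qquad m=\frac{\beta_0-\beta}{\mathbb E\|S_a\delta_0\|_2^2}.
$$

*Moreover, the supports of the solutions of (1.1) shrink to the origin as $\alpha\to0$, $u_{\min}\to-\infty$ and $u_{\max}\to\infty$.*

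*Proof.* Write $\sigma_j=\operatorname{sign}x_j$, $\varepsilon=\xi\gamma^2$, $\vartheta=\xi\gamma$, $\partial=\sum_j\partial_j$ and $A=\exp(\varepsilon\sum_j\sigma_j)$.

**Step 1: reflection.** We use the classical method of images [9, Section 4.4]. Let $T_j$ keep the part of a function that is even in $x_j$, and multiply the odd part by $e^{-\varepsilon\sigma_j}$. These operators commute. Their product $T$ satisfies $T=I+O(|\varepsilon|)$ on $L^s$ and $W^{1,s}$, for $1\le s\le\infty$.

For $\varphi\in H^2$, both $T\varphi$ and $A\partial_jT\varphi$ have matching traces across $\{x_j=0\}$. Hence $\operatorname{div}(A\nabla T\varphi)=A\,T\Delta\varphi$. It follows that $S_af=T\varphi$, where

$$
-\Delta\varphi+\vartheta\,T^{-1}\partial T\varphi=T^{-1}(f/a),\qquad \varphi|_{\partial D}=0. \tag{3.2}
$$

For small $\gamma$, a Neumann series solves (3.2) in $W^{2,6}\subset C^{1,1/2}$. Thus

$$
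\|S_af\|_{C^{0,1}}\le C\|f\|_6. \tag{3.3}
$$

Since $a(-x,\xi)=a(x,-\xi)$, the functions $\mathbb E[S_a1]$ and $k=\mathbb E[S_a^2\delta_0]$ are even. To estimate them, it suffices to estimate the even part of each realization.

**Step 2: a conical maximum.** Take $f=1$ in (3.2). With $\varepsilon$ replaced by $0$, the solution is

$$
(1-|x|^2)\Big(\frac1{2d}+c_d\vartheta\sum_jx_j\Big)+O(\vartheta^2)\quad\text{in }C^2,\qquad c_d=\frac{d+1}{2d(d+2)} .
$$

Restoring $\varepsilon$ changes it by $O(|\varepsilon|)$ in $C^{1,1/2}$. Therefore

$$
\varphi(x)=\varphi(0)+\ell\cdot x-\frac{|x|^2}{2d}+O\big(\gamma|x|^2+|\xi|\gamma^2|x|^{3/2}\big),\qquad \ell_j=c_d\xi\gamma+O(|\xi|\gamma^2).
$$

The operator $T$ fixes radial functions and preserves the error bound. The even part of $T(\ell\cdot x)$ is $-\sinh\varepsilon\sum_j\ell_j|x_j|$. Also,

$$
2|\xi|\gamma^2|x|^{3/2}\le\gamma^{1/2}\big(\xi^2\gamma^3|x|+|x|^2\big).
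$$

For small $\gamma$, the even part of $S_a1$ is thus at most $S_a1(0)-c\xi^2\gamma^3|x|$. Take expectations and apply (3.3) to $y_d-1$. For small $\eta$, the function $q_0=\mathbb E[S_ay_d]$ satisfies

$$
0\le q_0(x)\le\beta_0-c_\gamma|x|,\qquad c_\gamma>0. \tag{3.4}
$$

**Step 3: the response to a point mass.** The function $k$ is bounded, and $k(0)=\mathbb E\|S_a\delta_0\|_2^2$. We claim that

$$
k(x)\ge k(0)-C|x|. \tag{3.5}
$$

For $d=2$ this follows from (3.3), since $S_a\delta_0\in L^6$.

For $d=3$, let $g=S_1\delta_0=(|x|^{-1}-1)/(4\pi)$. Its gradient is tangent to the interfaces, so

$$
-\operatorname{div}(a\nabla g)=(\cosh\varepsilon)^3\delta_0+\vartheta a\,\partial g .
$$

Testing with the Lipschitz functions $S_af$ gives $(\cosh\varepsilon)^3S_a\delta_0=g-\vartheta S_a(a\,\partial g)$. By (E1), the last term is $O(\log(R/|x|))$, so it is bounded in $L^6$.

Let $h=S_Ag=TS_1T^{-1}(g/A)$, which lies in $W^{1,6}$. Then

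$$
-\operatorname{div}(a\nabla h)-g=(a/A-1)g+\vartheta a\,\partial h
$$

is also bounded in $L^6$. By (3.3), $(\cosh\varepsilon)^3S_a^2\delta_0-h$ is uniformly Lipschitz. It remains to examine the even part of $h$.

A direct calculation gives $T^{-1}(g/A)=g\prod_j(\operatorname{sech}\varepsilon-\sigma_j\tanh\varepsilon)$. Hence

$$
h=\sum_{J\subset\{1,2,3\}}(\operatorname{sech}\varepsilon)^{3-|J|}\,\psi_J\prod_{j\in J}\big(-\sigma_je^{-\varepsilon\sigma_j}\tanh\varepsilon\big).
$$

Here $\psi_J\ge0$ solves $-\Delta\psi_J=g$ in $D\cap\{x_j>0,\ j\in J\}$ with zero boundary values, and is extended evenly in each variable. There are three cases.

- The function $\psi_\emptyset$ is a polynomial in $|x|$, hence Lipschitz.
- For $|J|=1$, the even part of the term is $\operatorname{sech}^2\varepsilon\,\tanh\varepsilon\,\sinh\varepsilon\;\psi_J$. It is nonnegative and vanishes at $0$.
- If $J$ contains $i\ne j$, then $-\Delta\sqrt{x_ix_j}\ge1/(2|x|)\ge g$ in the wedge. Comparison gives $0\le\psi_J\le\sqrt{|x_ix_j|}\le|x|$.

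This proves (3.5).

**Step 4: optimality.** The mean adjoint of $m\delta_0$ is $q=q_0-mk$, and $q(0)=\beta$. For small $\eta$, (3.4) and (3.5) give

$$
-\beta<-m\|k\|_\infty\le q(x)\le\beta-\tfrac12c_\gamma|x| .
$$

So (2.2) holds. By Lemma 2.2 and (E1), the mean adjoints of (1.1) converge uniformly to $q$. By (2.4), each control vanishes where its mean adjoint has modulus less than $\beta$. This proves the last assertion. ∎

## 4. Conclusions

The boundedness of sparse optimal states survives rough coefficients, and it survives random Lipschitz coefficients. It fails when roughness and randomness are combined. For each Hölder exponent we characterized the resulting optimal controls, and showed that the greatest permitted concentration is generic once there are $d+1$ scenarios. Two discontinuous scenarios already give a point actuator that is stable under bounded perturbations of the target.

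Theorem 3.1 varies the coefficients and the target together. We have not decided whether it holds for every fixed target, or for $2\le n\le d$ scenarios.

## References

1. G. S. Alberti and Y. Capdeboscq, *Lectures on Elliptic Methods for Hybrid Inverse Problems*, Société Mathématique de France, 2018.
2. L. Carleson, *Selected Problems on Exceptional Sets*, Van Nostrand, 1967.
3. E. Casas, C. Clason and K. Kunisch, Approximation of elliptic control problems in measure spaces with sparse solutions, *SIAM J. Control Optim.* 50 (2012).
4. C. Clason and K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces, *ESAIM Control Optim. Calc. Var.* 17 (2011).
5. W. Deng, H. Song, H. Wang and J. Yang, Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert spaces, arXiv:2603.09447.
6. G. Dolzmann and S. Müller, Estimates for Green's matrices of elliptic systems by $L^p$ theory, *Manuscripta Math.* 88 (1995).
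7. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
8. M. Grüter and K.-O. Widman, The Green function for uniformly elliptic equations, *Manuscripta Math.* 37 (1982).
9. J. D. Jackson, *Classical Electrodynamics*, 3rd ed., Wiley, 1999.
10. C. Li and G. Stadler, Sparse solutions in optimal control of PDEs with uncertain parameters: the linear case, arXiv:1804.05678.
11. W. Littman, G. Stampacchia and H. F. Weinberger, Regular points for elliptic equations with discontinuous coefficients, *Ann. Scuola Norm. Sup. Pisa* 17 (1963).
12. J. Milz, Reliable error estimates for optimal control of linear elliptic PDEs with random inputs, arXiv:2206.09160.
13. J. Milz and D. Walter, Empirical risk minimization for risk-neutral composite optimal control with applications to bang-bang control, arXiv:2408.10384.
14. K. Pieper and B. Vexler, A priori error analysis for discretization of sparse elliptic optimal control problems in measure space, *SIAM J. Control Optim.* 51 (2013).
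15. A. C. Ponce and N. Wilmet, Optimal control of nonlinear elliptic problems with sparsity, arXiv:1712.06159.
16. G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.* 44 (2009).
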